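\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float,algorithm,algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\esc}{\varepsilon_{\mathrm{score}}}
\newcommand{\smin}{s_{\min}}
\newcommand{\Eval}{\mathsf{Eval}}
\newcommand{\Test}{\mathsf{Test}}

\title{Inverting Diffusion Models with $\widetilde\Theta(\sqrt d)$ Score Evaluations\\ via Re-noising Tests and Chebyshev Collocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To invert a diffusion model is to follow the probability flow ODE from a data point back to the noise that generates it. We determine the number of score evaluations that this task requires at high accuracy, up to logarithmic factors. For any target on $\R^d$ with a polynomially bounded second moment, an adaptive Chebyshev--Gauss--Seidel solver finds the noise of a random data point to Euclidean error $\varepsilon$, with probability $1-\varepsilon$, using
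\[
O\bigl(\sqrt d\,\log^9(d/\varepsilon)\bigr)
\]
evaluations in expectation. The dimension can be replaced by an intrinsic dimension. The score estimates need only have polynomially small $L^2$ error, with no condition on their Jacobians or even their continuity. Conversely, at inverse-polynomial accuracy every algorithm needs $\Omega(\sqrt{d/\log d})$ evaluations. The analysis rests on two structural facts. The reciprocal radius of analyticity of a trajectory is $O(\sqrt d)$ on average, and the response of the denoiser to added noise tells the solver how far it can safely step towards higher noise.
\end{abstract}

\noindent\textbf{Keywords:} diffusion models, probability flow ODE, DDIM inversion, adaptive collocation, query complexity

\section{Introduction}
\subsection{Diffusion models and their inversion}
A diffusion model learns the score functions of noisy versions of a target distribution \cite{ddpm,sde}. These functions define the probability flow ODE \cite{ddim,sde}, which matches noise with data:
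\[
\text{noise}\ \xrightarrow{\ \text{generation}\ }\ \text{data},
\qquad
\text{data}\ \xrightarrow{\ \text{inversion}\ }\ \text{noise}.
\]
The second direction, often called DDIM inversion, is the first stage of image editing and translation \cite{nulltext,ddib}. It is also the computation behind exact likelihoods \cite{sde}. In either direction the cost is the number of score evaluations.

A sampler needs only the right output law, so it may leave the ODE, add noise or reject proposals. An inversion algorithm has to find one particular point, and therefore has to solve the ODE.

\subsection{Higher-order solvers and the theory gap for inversion}
The theory of higher-order solvers has been developed for generation. Following Li et al.\ \cite{li}, Wei and Huang \cite{wh} combined Chebyshev--Lobatto interpolation of logarithmic order with Gauss--Seidel sweeps. They obtained the complexity $d^{1+o(1)}\varepsilon^{-1/K_1}$, for a large constant $K_1$, from accurate scores and Jacobians. They asked whether such a solver can exploit low intrinsic dimension and whether the Jacobian condition can be weakened. Their factor $d$ comes from derivative bounds that hold on time intervals of length about $1/d$. The bounds of Gatmiry, Chen and Salim \cite{gcs} give the same scale for data of radius $\sqrt d$.

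For sampling, this barrier has since been removed. Chen et al.\ \cite{settle} and Wang and Zhang \cite{wz} use $\widetilde O(\sqrt d)$ evaluations, which matches the lower bound of Xun and Price \cite{xp}. Their samplers predict the probability flow over a step and then apply a random correction. The step length is governed by the posterior covariance at the noisy end of the step.

Neither bound settles the cost of inversion. In inversion the noisy end is the unknown one, and the covariance at the other end is a poor guide: soon after the posterior has collapsed onto one mode, it is exponentially small and shows no trace of the collapse. The lower bound of \cite{xp} rests on the difficulty of finding a data point, whereas an inversion algorithm is given one. We know of no earlier guarantee for inverting a general target that is sublinear in $d$. Table~\ref{tab} summarizes the comparison.

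\begin{table}[H]
\centering\small
\caption{Score evaluations, up to logarithmic factors. Here $D$ is the support radius in units of the smallest noise level, and $k\lesssim d$ is an intrinsic dimension.}
\label{tab}
\begin{tabular}{llll}
\toprule
paper & task & score assumption & complexity\\
\midrule
\cite{wh} & sampling & accurate scores and Jacobians & $d^{1+o(1)}\varepsilon^{-1/K_1}$\\
\cite{gcs} & sampling & Lipschitz, sub-exponential error & $D^2$\\
\cite{wz}, \cite{settle} & sampling & $L^2$ error & $\sqrt d$, $\sqrt k$\\
\cite{xp} & sampling & $L^2$ error & at least $\sqrt d$\\
\midrule
Theorem~\ref{thm:upper} & inversion & $L^2$ error & $\sqrt k$\\
Theorem~\ref{thm:lower} & inversion & $L^2$ error & at least $\sqrt d$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Main contributions}
We prove that inversion at inverse-polynomial accuracy takes $\widetilde\Theta(\sqrt d)$ evaluations of $L^2$-accurate scores. The upper bound uses the collocation step of \cite{wh} on an adaptive grid, and answers both of the above questions for inversion. It has two new ingredients.

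The first is a regularity theorem for the exact flow. A trajectory extends to complex discs in time whose reciprocal radius is $O(\sqrt k)$ on average, with no logarithmic loss in $k$. We prove it by applying the Hardy--Littlewood maximal inequality to the log-density along the straight lines that join noise to independent data.

The second is a \emph{re-noising test}. We add Gaussian noise to a point at several scales and record how far the denoiser moves. On the set of points that pass the test, the true denoiser is globally Lipschitz. Each stage of the solver is therefore an injective function of its starting point. A change of variables then shows both that the solver queries typical points, where an $L^2$ guarantee applies, and that it is very unlikely to step over an unseen transition.

\subsection{Other related work}
High-accuracy collocation for sampling goes back to Lee, Song and Vempala \cite{lsv}. Complex-time estimates for posterior means appear in \cite{settle,wz,gj}. Gao and Jiao \cite{gj} find sharp worst-case radii of analyticity in space and noise level, and show that the Jacobian can reach order $d$ on most trajectories. Estimating the posterior covariance by small random perturbations is part of \cite{settle,wz}. Gaussian dithering of queries, random time grids and density bounds for iterates in the generating direction appear in \cite{wz}. Charging the work to the decrease of the denoising error follows \cite{benton,wainwright}.

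Our Lipschitz lemma is a version of the Lusin--Lipschitz estimates of Crippa and De Lellis \cite{cdl} and of Ambrosio, Bru\`e and Trevisan \cite{abt}. The change of variables is in the spirit of Ramer \cite{ramer}. The lower bound uses the random code of hidden rate and the likelihood-ratio mask of \cite{xp}, placed in a component of small mass as in \cite{wz}. What we add is that this component moves the noise of points that do not belong to it. Other work on inversion studies reversible discretizations \cite{edict,bss} or the inverse of one DDIM step \cite{verbii}.

\subsection{Notations}
The symbols $c,C,\lesssim,O(\cdot)$ refer to universal constants, and a tilde hides logarithms. We write $|\cdot|$ for the Euclidean norm on $\R^d$ or $\mathbb C^d$, and $u\cdot w=\sum_iu_iw_i$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The standard Gaussian measure is $\gamma$, its density is $\phi$, and $G$ is always a fresh sample from $\gamma$. For a probability average $\av\cdot$ we use the norm
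\[
\|f\|_\psi=\inf\{r>0:\av{e^{|f|/r}}\le2\}.
\]

\subsection{Organization}
Section~\ref{sec:pre} defines the problem, Section~\ref{sec:alg} gives the algorithm and Section~\ref{sec:main} states the results. Section~\ref{sec:proof} proves the upper bounds, and Section~\ref{sec:disc} lists open questions. The appendices contain the proofs of the lemmas and of the lower bound.

\section{Preliminaries}\label{sec:pre}
\paragraph{Forward process.}
Let $X\sim\mu$ and $Z\sim\gamma$ be independent. For $s>0$ let $p_s$ be the density of $Y_s=sX+Z$, and put
\[
m_s(y)=\E[X\mid Y_s=y],\qquad \Sigma_s(y)=\operatorname{Cov}(sX\mid Y_s=y).
\]
The variable $\sqrt{1-\tau}X+\sqrt\tau Z$ of \cite{wh} is $\sqrt\tau\,Y_s$ with $s=\sqrt{(1-\tau)/\tau}$. As usual, the data are taken at a small positive noise level. We measure $X$ in units of that level, so the data law is $p_1$. Tweedie's formulas read
\[
\nabla\log p_s(y)=sm_s(y)-y,\qquad s\nabla m_s=\Sigma_s\succeq0 .
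\]
Evaluating the score is thus the same as evaluating the denoiser $m_s$.

\paragraph{Probability flow and inversion.}
In these coordinates the probability flow ODE is
\begin{equation}\label{eq:ode}
\frac{\mathrm dy_s}{\mathrm ds}=m_s(y_s).
\end{equation}
Its field is smooth and grows at most linearly in $y$, locally uniformly in $s>0$, and $\partial_sp_s+\dv(p_sm_s)=0$. Hence $y_1\sim p_1$ implies $y_s\sim p_s$ for all $s$, and
\begin{equation}\label{eq:dens}
\frac{\mathrm d}{\mathrm ds}\log p_s(y_s)=-\frac{\tr\Sigma_s(y_s)}s\le0 .
\end{equation}
Since $\E|m_s(y_s)|\le\E|X|$, the limit $y_0=\lim_{s\to0}y_s$ exists almost surely and $\E|y_s-y_0|\le s\,\E|X|$. \emph{Inversion} is the task of computing $y_0$ from $y_1$.

Because $m_s$ is monotone, errors do not grow as $s$ decreases. For a continuous, piecewise $C^1$ path $\hat y$ and $s'<s$,
\begin{equation}\label{eq:stab}
|\hat y_{s'}-y_{s'}|\le|\hat y_s-y_s|+\int_{s'}^s\Bigl|\frac{\mathrm d\hat y_r}{\mathrm dr}-m_r(\hat y_r)\Bigr|\,\mathrm dr .
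\end{equation}

\section{Adaptive Collocation with Re-noising Tests}\label{sec:alg}
The algorithm receives estimates $\hat m_s$ for $0<s\le1$, an accuracy $\varepsilon\in(0,1/2)$, and the numbers $R,k$ of Assumption~\ref{as:data} below. We fix a large universal constant $C_1$, then a large universal constant $C_0$, and set
\[
B=\frac{C_0(d+k+R)}\varepsilon,\quad K=\lceil C_1\log B\rceil,\quad \smin=B^{-4},\quad \nu=B^{-70},\quad\delta=B^{-100},\quad\delta_1=B^{-110}.
\]
Let $\Lambda=1+2\log K$, and let $\mathcal E$ be the set of powers of two in $[B^{-15},B^{15}]$.

\paragraph{Evaluation and test.}
An $L^2$ guarantee says nothing about a single point, so we evaluate with a small dither:
\[
\Eval(s,y)=\tfrac12\bigl(\hat m_s(y+\nu G)+\hat m_s(y-\nu G)\bigr).
\]
Put $s_\eta=s/\sqrt{1+\eta^2}$. The routine $\Test(s,y,\lambda)$ takes one value $\Eval(s,y)$. For each $\eta\in\mathcal E$ it computes
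\[
\hat D_\eta=\frac s\eta\Bigl|\hat m_{s_\eta}\Bigl(\frac{y+\eta G}{\sqrt{1+\eta^2}}\Bigr)-\Eval(s,y)\Bigr|
\]
for $K$ independent vectors $G$. It passes if, for every $\eta$, at least three quarters of these numbers are at most $\lambda$.

\paragraph{One trial step.}
A trial goes from level $s$ down to level $s(1-H)$. We write the levels in between as $s(1+h)$ with $h\in[-H,0]$. Let $h_j=-\frac H2(1-\cos\frac{j\pi}K)$, $0\le j\le K$, be the Chebyshev--Lobatto nodes. Let $w_j(h)$ be the integral from $0$ to $h$ of the $j$th Lagrange basis polynomial. Then (see Lemma~\ref{lem:poly})
\begin{equation}\label{eq:w}
\sum_jw_j(h)=h,\qquad\sum_j|w_j(h)|\le\Lambda H\qquad(-H\le h\le0).
\end{equation}
A trial from the point $y$ with threshold $\lambda$ maintains velocities $f_0,\dots,f_K$ and the polynomial $P(h)=y+\sum_jw_j(h)f_j$.
\begin{itemize}
\item[(i)] \textbf{Initialization.} Run $\Test(s,y,\lambda)$ and set all $f_j$ to $s\,\Eval(s,y)$.
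\item[(ii)] \textbf{Gauss--Seidel sweeps.} Repeat $K$ times, for $j=1,\dots,K$ in turn: with the current $P$, run $\Test(s(1+h_j),P(h_j),\lambda)$ and replace $f_j$ by $s\,\Eval(s(1+h_j),P(h_j))$.
\item[(iii)] \textbf{Residual check.} At the $K^2+1$ Chebyshev--Lobatto nodes $h$ of $[-H,0]$, check that
\[
|P'(h)-s\,\Eval(s(1+h),P(h))|\le\delta .
\]
\end{itemize}
The trial is rejected as soon as a test or a check fails. Otherwise it returns $P(-H)$. It uses $O(K^4)$ evaluations.

\paragraph{The grid.}
Let $\ell_j=2^{-j}/(K^3\sqrt k)$, for those $j\ge0$ with $\ell_j\ge B^{-5}$, and draw $U$ uniformly from $[0,\ell_0]$. The \emph{cells of generation $j$} are the intervals of values of $\log s$ into which the lattice $U+\ell_j\mathbb Z$ cuts $[\log\smin,0]$. A trial on such a cell uses $\lambda=1/(K^2\ell_j)$. Consequently
\begin{equation}\label{eq:small}
H\lambda\le K^{-2},\qquad\lambda\ge K\sqrt k .
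\end{equation}

\begin{algorithm}[H]
\caption{Adaptive Chebyshev--Gauss--Seidel inversion}\label{alg}
\begin{algorithmic}[1]
\Require $y_1$
\State Set $\hat y\gets y_1$ and list the cells of generation $0$
\While{the list is not empty}
\State Remove the cell with the largest levels and run a trial on it from $\hat y$
\If{the trial is accepted}
\State $\hat y\gets P(-H)$
\Else
\State Add its subcells of the next generation to the list, or abort if there is no next generation
\EndIf
\EndWhile
\State \Return $\hat y$
\end{algorithmic}
\end{algorithm}

\section{Main Results}\label{sec:main}
\subsection{Assumptions}
\begin{assumption}[Target distribution]\label{as:data}
We have $\E|X|^2\le R^2$, and $k\ge1$ satisfies
\[
\E\exp\bigl(s^2|X-m_s(Y_s)|^2/k\bigr)\le2\qquad(0<s\le2).
\]
\end{assumption}

\begin{remark}
The second condition only defines $k$ and does not restrict $\mu$. Let $\mathcal N(r)$ be the number of balls of radius $r$ needed to cover the support of $\mu$. By Lemma~\ref{lem:k}, one can always take
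\begin{equation}\label{eq:k}
k=C\min\Bigl\{d,\ \inf_{r>0}\bigl(1+\log\mathcal N(r)+r^2\bigr)\Bigr\}.
\end{equation}
Up to a constant, this is the intrinsic dimension used in \cite{ccdr,settle}. The second moment enters our evaluation count only through $\log R$.
\end{remark}

\begin{assumption}[Score accuracy]\label{as:score}
The estimates are measurable, and $s^2\,\E|\hat m_s(Y_s)-m_s(Y_s)|^2\le\esc^2$ for $0<s\le1$.
\end{assumption}
The left side is the mean squared error of the score of $p_s$ under $p_s$.

\subsection{Convergence guarantees}
\begin{theorem}[Upper bound]\label{thm:upper}
Let Assumptions~\ref{as:data} and \ref{as:score} hold with $\esc\le B^{-150}$, and let $y_1\sim p_1$. With probability at least $1-\varepsilon$, Algorithm~\ref{alg} returns $\hat y$ with $|\hat y-y_0|\le\varepsilon$. Its expected number of score evaluations is
\[
O\bigl(\sqrt k\,\log^9B\bigr).
\]
\end{theorem}

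\begin{theorem}[Lower bound]\label{thm:lower}
Let $d$ be large and $0<\esc<1$. Suppose that a randomized algorithm, given $y_1\sim p_1$, returns a point within $d^{-15}$ of $y_0$ with probability at least $0.9$, for every target with $\E|X|^2\le2d$ and all estimates satisfying Assumption~\ref{as:score}. Then on some such instance its expected number of evaluations is at least
\[
c\sqrt{d/\log(d/\esc)} .
\]
\end{theorem}

\begin{remark}
Take $R^2=2d$, $k=Cd$, $\varepsilon=d^{-A}$ with $A\ge15$ fixed, and $\esc=B^{-150}$. Up to factors depending on $A$, the complexity of inversion then lies between $\sqrt{d/\log d}$ and $\sqrt d\log^9d$. The exponents $9$, $15$ and $150$ are not optimized. In particular, we require much smaller score errors than the samplers of \cite{settle,wz} do.
\end{remark}

The efficiency of the algorithm comes from the following property of the exact flow.

\begin{theorem}[Average radius of analyticity]\label{thm:an}
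Under Assumption~\ref{as:data} there is a measurable function $\Gamma(s,y)\ge1$ with the following properties. Each trajectory of \eqref{eq:ode} extends holomorphically to the disc of radius $cs/\Gamma(s,y_s)$ about each $s\in(0,1]$, and stays there within distance $1$ of its tangent line at $s$. If $y_1\sim p_1$, then
\[
\E\int_S^1\Gamma(s,y_s)\,\frac{\mathrm ds}s\lesssim\sqrt k\,\log\frac2S\qquad(0<S<1).
\]
\end{theorem}

\begin{corollary}[Likelihoods]\label{cor}
In the setting of Theorem~\ref{thm:upper}, suppose that we also have estimates of the divergence of the score with $L^2(p_s)$ error at most $B^{-150}$. Then $\log p_1(y_1)$ can be computed to within $\varepsilon$, with probability at least $1-2\varepsilon$, from $O(\sqrt k\log^9B)$ expected evaluations of the two estimates.
\end{corollary}

\section{Proof of the main result}\label{sec:proof}
We begin with notation at a \emph{base point} $(s,y)$. Let $\av\cdot$ be the average over $x$ drawn from the law of $X$ given $Y_s=y$. Write $\Sigma=\Sigma_s(y)$ and
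\[
v=sm_s(y),\quad z=y-v,\quad\xi=sx-v,\quad\zeta=y-sx=z-\xi,\quad a=\zeta\cdot\xi+\tr\Sigma .
\]
Then $\av\xi=0$ and $\av a=0$. Define
\[
Q(h,u)=ha-\tfrac12h^2|\xi|^2+(1+h)\,\xi\cdot u,\qquad F(h,u)=\frac{\av{\xi e^{Q}}}{\av{e^Q}} .
\]
Since $y+hv+u-s(1+h)x=\zeta-h\xi+u$, expanding the square in the Gaussian kernel gives
\begin{align}
\frac{p_{s(1+h)}(y+hv+u)}{p_s(y)}&=e^{-h\tr\Sigma-z\cdot u-|u|^2/2}\,\av{e^{Q(h,u)}},\label{eq:ratio}\\
s\,m_{s(1+h)}(y+hv+u)&=v+F(h,u).\label{eq:field}
\end{align}
In the coordinates $(h,u)$, the ODE is therefore $u'=F(h,u)$. For crude estimates we use $V_s(y)=-\log((2\pi)^{d/2}p_s(y))$ and the set
\[
\mathcal B_s=\{y:V_s(y)\le B^2,\ |y|\le B^{12}\};
\]
see Lemma~\ref{lem:crude}. The lemmas of this section are proved in Appendix~\ref{app:B}.

\subsection{Main steps for proving Theorems~\ref{thm:upper} and \ref{thm:an}}
\paragraph{Step 1: bounding the radius of analyticity.}
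Let $\xi'$ be an independent copy of $\xi$, with average $\av\cdot'$. The norm $\|\cdot\|_\psi$ always acts on the unprimed variable. Put
\[
\beta=\bigl\||\xi|^2\bigr\|_\psi^{1/2},\qquad
\omega=\Bigl(\bigl\langle\|a+\xi\cdot\xi'\|_\psi^{3/2}\bigr\rangle'\Bigr)^{2/3},\qquad
\Gamma(s,y)=1+\beta+\omega .
\]
We measure a displacement by its effect on the posterior, using the norm
\[
\|u\|_*=|u|+\|\xi\cdot u\|_\psi\lesssim(1+\beta)|u|,\qquad u\in\mathbb C^d .
\]

\begin{lemma}\label{lem:local}
(a) On the set of complex $(h,u)$ with $\|Q\|_\psi<1/4$, we have $|\av{e^Q}|\ge1/2$, the map $F$ is holomorphic, $|F|\lesssim\beta$ and $\|F\|_*\lesssim\Gamma$.

(b) For a universal $c_0\in(0,1)$, this set contains the region $|h|\le c_0/\Gamma$, $\|u\|_*\le c_0$, and $F$ is $O(\Gamma)$-Lipschitz in $u$ there for $\|\cdot\|_*$. If $|h_0|\le c_0/(2\Gamma)$ and $\|u_0\|_*\le c_0/2$, the solution of $u'=F(h,u)$ through $(h_0,u_0)$ is holomorphic and stays in this region for $|h-h_0|<c/\Gamma$.
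\end{lemma}

\begin{lemma}\label{lem:avg}
For $0<S\le1/2$ we have $\int_S^{2S}\E\,\Gamma(s,Y_s)\,\mathrm ds/s\lesssim\sqrt k$.
\end{lemma}

Theorem~\ref{thm:an} follows from Lemma~\ref{lem:local} with $h_0=0$ and $u_0=0$, and from Lemma~\ref{lem:avg} summed over dyadic intervals.

\paragraph{Step 2: interpreting the test.}
The exact counterpart of $\hat D_\eta$ is
\[
D_\eta(s,y)=\frac s\eta\Bigl|m_{s_\eta}\Bigl(\frac{y+\eta G}{\sqrt{1+\eta^2}}\Bigr)-m_s(y)\Bigr| .
\]
For $\lambda\ge2$ define
\[
\mathcal A_s(\lambda)=\bigl\{y\in\mathcal B_s:\Pp_G(D_\eta\le2\lambda)\ge\tfrac23\text{ for all }\eta\in\mathcal E\bigr\},\qquad M_s(y)^2=\sum_{\eta\in\mathcal E}\E_GD_\eta^2 .
\]

\begin{lemma}\label{lem:test}
Let $0<s\le1$.

(a) We have $\|\Sigma_s\|_F\lesssim\lambda$ on $\mathcal A_s(\lambda)$, and $\|\Sigma_s\|\lesssim\lambda$ within distance $B^{-3}$ of this set. The restriction of $sm_s$ to $\mathcal A_s(\lambda)$ is $O(\lambda)$-Lipschitz.

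(b) We have $\E M_s(Y_s)^2\lesssim Kk^2$ and $\int_{\smin}^1\E M_r(Y_r)^2\,\mathrm dr/r\lesssim K^2k$.
\end{lemma}

\begin{lemma}\label{lem:rel}
For $0<s\le1$ there is a set $\mathcal G_s\subset\mathcal B_s$ with $\Pp(Y_s\notin\mathcal G_s)\le B^{-20}$ and the following property. If $y\in\mathcal G_s$, $|\hat y-y|\le B\delta$ and $\lambda\ge2$, then with probability at least $1-B^{-20}$:
\begin{itemize}
\item $s\,|\Eval(s,\hat y)-m_s(\hat y)|\le\delta_1$;
\item $\Test(s,\hat y,\lambda)$ passes only if $y\in\mathcal A_s(\lambda)$, and fails only if $M_s(y)>\lambda/10$.
\end{itemize}
\end{lemma}

\paragraph{Step 3: analyzing an ideal trial.}
Fix a cell, with parameters $s,H,\lambda$. The \emph{ideal trial} from $y$ uses the exact denoiser in place of $\Eval$ and ignores all tests and checks. List the points at which it evaluates the denoiser, in order, as $\Upsilon_0=y,\Upsilon_1,\dots,\Upsilon_{2K^2+1}$, and their levels as $\sigma_0,\sigma_1,\dots$. The indices $n\le K^2$ belong to parts (i) and (ii). The levels do not depend on $y$, and each $\Upsilon_n$ is a smooth function of $y$.

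Take $y=sX+Z$. Let $\Omega_n$ be the event that
\[
\Upsilon_i\in\mathcal A_{\sigma_i}(\lambda)\quad\text{and}\quad s\,|m_{\sigma_i}(\Upsilon_i)-X|\le\lambda\qquad\text{for all }i<\min\{n,K^2+1\}.
\]
Part (a) of the next lemma says that the points are typical. Part (b) says that the posterior changes little between the nodes.

\begin{lemma}\label{lem:ideal}
(a) For every $n$ and every Borel set $\mathcal S\subset\R^{2d}$,
\[
\Pp\bigl(\Omega_n,\ (X,\Upsilon_n)\in\mathcal S\bigr)\lesssim\Pp\bigl((X,Y_{\sigma_n})\in\mathcal S\bigr)+e^{-K}.
\]
(b) Let $P$ be the final polynomial and $u(h)=P(h)-y-hv$. Outside an event of probability $O(Ke^{-K})$, the event $\Omega_{K^2+1}$ implies, at the base point $(s,y)$,
\[
\beta^2\lesssim kK,\qquad H\|a\|_\psi\lesssim K^{-1/2},\qquad\sup_{-H\le h\le0}\|\xi\cdot u(h)\|_\psi\lesssim\Lambda K^{-1/2}.
\]
\end{lemma}

\paragraph{Step 4: controlling the error.}
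Condition on $U$. To each cell, visited or not, attach the ideal trial from the exact point $y_s$ and a variable $X$ drawn from the posterior at $(s,y_s)$. Since $y_s\sim p_s$, Lemma~\ref{lem:ideal} applies. Call a run \emph{good} if $V_1(y_1)\le B^2$ and the following hold for every cell and every $n$.
\begin{itemize}
\item[(G1)] If $\Omega_n$ holds, then $\Upsilon_n\in\mathcal G_{\sigma_n}$ and $s|m_{\sigma_n}(\Upsilon_n)-X|\le\lambda$.
\item[(G2)] The exceptional event of Lemma~\ref{lem:ideal}(b) does not occur.
\item[(G3)] If the actual trial reaches its $n$th point $\hat\Upsilon_n$, with $\Upsilon_n\in\mathcal G_{\sigma_n}$ and $|\hat\Upsilon_n-\Upsilon_n|\le B\delta$, then the calls made there satisfy the conclusions of Lemma~\ref{lem:rel}.
\end{itemize}
Each condition fails with probability $O(B^{-20})$. For (G1), use Lemma~\ref{lem:ideal}(a), Lemma~\ref{lem:rel}, Assumption~\ref{as:data} and $\lambda\ge K\sqrt k$. For (G3), use Lemma~\ref{lem:rel} conditionally on the past. There are $O(KB^5)$ cells with $O(K^2)$ points each. With Lemma~\ref{lem:crude}, a run is therefore good with probability at least $1-B^{-14}$.

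We show by induction that in a good run every trial starts within $K^2\delta$ of $y_s$. Consider a trial that does. We first claim that whenever it reaches its $n$th point,
\begin{equation}\label{eq:ind}
\Omega_n\text{ holds}\qquad\text{and}\qquad|\hat\Upsilon_n-\Upsilon_n|\le2K^2\delta .
\end{equation}
This is clear for $n=0$. Suppose it holds up to $n$, so that (G1) and (G3) apply at $n$. If the trial continues, then $\Omega_{n+1}$ holds. By Lemma~\ref{lem:test}(a), the actual and ideal velocities differ by $O(\lambda K^2\delta)$. By \eqref{eq:w} and \eqref{eq:small}, the current polynomials differ on $[-H,0]$ by at most $K^2\delta(1+C\Lambda K^{-2})\le2K^2\delta$. This proves \eqref{eq:ind}.

Now suppose that the trial is accepted, with polynomial $\hat P$. Work at the base point $(s,y_s)$ and put $\hat u(h)=\hat P(h)-y_s-hv$. Since $|\hat u-u|\le2K^2\delta$, condition (G2) gives $\|\xi\cdot\hat u(h)\|_\psi\lesssim\Lambda K^{-1/2}$ on $[-H,0]$. As $\hat u$ has degree at most $K+1$, Lemma~\ref{lem:poly}(b) extends this bound to the Bernstein ellipse $E_{1+1/K}$. On this ellipse $|h|\le2H$, and so
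\begin{equation}\label{eq:Qsmall}
\|Q(h,\hat u(h))\|_\psi\lesssim H\|a\|_\psi+H^2\beta^2+\Lambda K^{-1/2}\lesssim\Lambda K^{-1/2}.
\end{equation}
For $C_0$ large the left side is below $1/4$. By Lemma~\ref{lem:local}(a), $F(h,\hat u(h))$ is holomorphic and $O(B)$ on the ellipse. By Lemma~\ref{lem:poly}(c), on $[-H,0]$ it is within $CBK(1+1/K)^{-K^2}\le\delta$ of a polynomial of degree $K^2$. By \eqref{eq:field}, so is the residual
\[
\hat P'(h)-s\,m_{s(1+h)}(\hat P(h)).
\]
The residual is at most $2\delta$ at the check nodes, and hence at most $4\Lambda\delta$ on all of $[-H,0]$. By \eqref{eq:stab}, the error grows by at most $4\Lambda\delta H$ across the cell. The accepted values of $H$ sum to at most $4\log B$, so the error never exceeds $K^2\delta$. This closes the induction.

Finally, $\Pp(|y_{\smin}-y_0|>\varepsilon/2)\le2\smin R/\varepsilon\le B^{-2}$. Outside this event, a good run that does not abort has error at most $\varepsilon$.

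\paragraph{Step 5: counting the trials.}
Generation $0$ has $O(K^4\sqrt k)$ cells, and each rejection adds at most two cells. We bound the rejections in good runs according to their cause.

If a test fails at the $n$th point, then \eqref{eq:ind} and (G3) show that $\Omega_n$ holds and $M_{\sigma_n}(\Upsilon_n)>\lambda/10$. By Lemma~\ref{lem:ideal}(a), for a given cell of generation $j$ this has probability
\begin{equation}\label{eq:rej}
O\bigl(K^4\ell_j^2\,\E M_{\sigma_n}(Y_{\sigma_n})^2+e^{-K}\bigr).
\end{equation}
Set aside the first and last cell of the generation. For fixed $n$, the values $\log\sigma_n$ of the other cells are distinct points of a uniformly shifted copy of $\ell_j\mathbb Z$. Averaging over $U$ thus bounds a sum over these cells by $\ell_j^{-1}$ times an integral in $\mathrm ds/s$. By Lemma~\ref{lem:test}(b), the expected number of such rejections in generation $j$ is $O(1+K^8k\ell_j)$. The sum over $j$ is $O(K^5\sqrt k)$.

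\begin{lemma}\label{lem:complete}
Suppose that $V_1(y_1)\le B^2$, that a trial starts within $K^2\delta$ of $y_s$, and that all its evaluations are as accurate as in Lemma~\ref{lem:rel}. If its cell contains a level $\bar s$ with $KH\,\Gamma(\bar s,y_{\bar s})\le1$, then no residual check fails.
\end{lemma}

So if a check fails, the integral of $\Gamma(s,y_s)\,\mathrm ds/s$ over the cell is at least $1/K$. There are $O(K)$ generations, each made of nonoverlapping cells. By Theorem~\ref{thm:an}, the expected number of these rejections is $O(K^3\sqrt k)$.

Good runs therefore contribute $O(K^9\sqrt k)$ to the expected number of evaluations. Every run uses $O(K^5B^5)$ evaluations, so the other runs contribute $O(1)$.

It remains to bound the probability of an abort. In the last generation $\ell_j<2B^{-5}$. In a good run $\Gamma(s,y_s)\lesssim B^2$ for all $s\le1$, by \eqref{eq:dens} and Lemma~\ref{lem:crude}, so no check fails there. By \eqref{eq:rej} and the first bound of Lemma~\ref{lem:test}(b), a test fails there with probability $O(K^8k^2B^{-5})\le B^{-2}$. The total failure probability is at most $B^{-14}+2B^{-2}\le\varepsilon$. This proves Theorem~\ref{thm:upper}.\qed

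\subsection{Proof of Corollary~\ref{cor}}
The divergence of the score is $\tr\Sigma_s-d$. Evaluate its estimate at the check points with the same dither as in $\Eval$. By Lemma~\ref{lem:crude}, the proof of Lemma~\ref{lem:rel} covers these queries too, so they are accurate to $\delta_1$ in a good run. On an accepted cell,
\[
\frac{\tr\Sigma_{s(1+h)}(\hat P(h))}{1+h}=(1+h)\Bigl(\frac{\av{|\xi|^2e^Q}}{\av{e^Q}}-F\cdot F\Bigr).
\]
By \eqref{eq:Qsmall}, this is holomorphic and $O(B^2)$ on $E_{1+1/K}$. The interpolant of the computed values is therefore accurate to $O(\Lambda\delta)$. Replacing $\hat P$ by the exact trajectory changes the function by $O(B^4K^2\delta)$. Integrating and using \eqref{eq:dens}, we obtain $\log p_1(y_1)-\log p_{\smin}(y_{\smin})$ to within $\varepsilon/4$.

We replace $\log p_{\smin}(y_{\smin})$ by $\log\phi(\hat y)$. Convexity of relative entropy and Pinsker's inequality give $\E|1-(\phi/p_{\smin})(y_{\smin})|\le\smin R$. So, except with probability $2B^{-2}$, this ratio is within $\varepsilon/4$ of $1$ and $|y_{\smin}|\le B^{12}$. The replacement then costs at most $\varepsilon/2+2B^{12}K^2\delta\le3\varepsilon/4$.\qed

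\section{Discussion and future directions}\label{sec:disc}
At inverse-polynomial accuracy, recovering the noise of a data point has the same query complexity as drawing a sample, up to logarithms. Three questions remain. Our lower bound needs a polynomially small error, and the complexity at constant Euclidean error is open. So is the trade-off between evaluations and score error, which is known for sampling \cite{settle,wz}. Finally, generation expands distances, so an accurate noise vector need not give an accurate reconstruction, and we do not know how much precision a round trip requires. The constants in our algorithm were chosen for the proof, and we make no claim about its practical speed.

\appendix
\section{Auxiliary Lemmas}
The first lemma is classical \cite[Chapters 8 and 15]{atap}. It holds for functions with values in any finite-dimensional normed space. The others are proved in Appendix~\ref{app:C}. The Bernstein ellipse $E_\theta$ of an interval has foci at its endpoints, and its semi-axes sum to $\theta$ times the half-length.

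\begin{lemma}\label{lem:poly}
(a) Chebyshev--Lobatto interpolation of degree at most $K^2$ has norm at most $\Lambda$ for the supremum norm.
(b) A polynomial of degree $n$ bounded by $1$ on the interval is bounded by $\theta^n$ on $E_\theta$.
(c) A function holomorphic and bounded by $1$ in $E_\theta$ is, on the interval, within $2\theta^{-n}/(\theta-1)$ of a polynomial of degree $n$.
\end{lemma}

\begin{lemma}\label{lem:orl}
Let $A\ge1$. (a) If $\av{e^{|g|}}\le e^A$, then $\|g\|_\psi\le2A$.
(b) If $g$ is real, $\av g=0$, $q\ge0$, $\|q\|_\psi\le1$ and $\av{e^{g-q}}\av{e^{-g-q}}\le e^A$, then $\|g\|_\psi\lesssim A$.
\end{lemma}

\begin{lemma}\label{lem:cov}
Let $T:\R^d\to\R^d$ be smooth and $A\subset\R^d$ Borel. Suppose that $T|_A$ is $\frac12$-Lipschitz and $\|\nabla T\|_F\le\frac12$ on $A$. Then for every measurable $q\ge0$,
\[
\int_Aq(y+T(y))\,e^{\dv T(y)}\,\mathrm dy\le2\int q .
\]
\end{lemma}

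\begin{lemma}\label{lem:crude}
For $s\le1$ we have $\Pp(Y_s\notin\mathcal B_s)\le B^{-21}$. If $V_s(y)\le B^2$, then at all points within distance $1$ of $y$ we have $\||\zeta|^2\|_\psi\lesssim B^2$, $\beta\lesssim B$ and $\Gamma\lesssim B^2$. At these points the first two derivatives of $sm_s$ are $O(B^3)$, and those of $\tr\Sigma_s$ are $O(B^4)$, in operator norm.
\end{lemma}

\begin{lemma}\label{lem:k}
For a large universal $C$, the number \eqref{eq:k} satisfies the condition on $k$ in Assumption~\ref{as:data}.
\end{lemma}

\section{Proofs of lemmas in Section~\ref{sec:proof}}\label{app:B}
\subsection{Proof of Lemma~\ref{lem:local}}
Since $a=\av{a+\xi\cdot\xi'}'$, Minkowski's inequality gives $\|a\|_\psi\le\omega$. It follows that $(\av{\|\xi\cdot\xi'\|_\psi^{3/2}}')^{2/3}\le2\omega$.

Let $\|Q\|_\psi<1/4$. Then $|\av{e^Q}-1|\le\av{e^{|Q|}}-1\le2^{1/4}-1<1/2$. The numerator and denominator of $F$ are holomorphic, because their integrands are holomorphic and uniformly bounded in $L^2$. Cauchy--Schwarz gives $|F|\lesssim\beta$. Write $Q'$ for $Q$ evaluated at the primed variable. Minkowski's and H\"older's inequalities give
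\[
\|\xi\cdot F\|_\psi\le2\bigl\langle\|\xi\cdot\xi'\|_\psi\,e^{|Q'|}\bigr\rangle'\le4\omega\,\av{e^{3|Q|}}^{1/3}\lesssim\omega .
\]
This proves (a).

For $|h|\le1$ we have $\|Q\|_\psi\le|h|\omega+|h|^2\beta^2/2+2\|u\|_*$. This is below $1/4$ when $|h|\le2c_0/\Gamma$ and $\|u\|_*\le2c_0$, with $c_0=1/40$. Cauchy's estimate gives the Lipschitz bound on the smaller region. Picard iteration on holomorphic functions, with the supremum of $\|\cdot\|_*$ as the norm, gives the last statement.\qed

\subsection{Proof of Lemma~\ref{lem:avg}}
Take the base point $(s,Y_s)$ with $s\le2$. Assumption~\ref{as:data} gives $\E\tr\Sigma\le k$. Lemma~\ref{lem:orl}(a) gives $\beta^2\le2k(1+\log\av{e^{|\xi|^2/k}})$, so $\E\beta^2\lesssim k$. It remains to bound $\omega$.

Given $Y_s$, the vector $\xi'=sX-v$ is a copy of $\xi$. Thus $\E\,\omega^{3/2}=\E\|g\|_\psi^{3/2}$, where $g=a+\xi\cdot\xi'$. For fixed $X,Z$ consider the function of one variable
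\[
f(s)=\log p_s(sX+Z).
\]
Formula \eqref{eq:ratio} with $u=h\xi'$ reads
\begin{equation}\label{eq:line}
f(s+sh)-f(s)=-h(\tr\Sigma+z\cdot\xi')+\log\bigl\langle e^{hg-h^2|\xi-\xi'|^2/2}\bigr\rangle .
\end{equation}
As $\av g=0$, it follows that
\[
sf'(s)=-\tr\Sigma-z\cdot\xi',\qquad s^2f''(s)=\av{g^2}-\av{|\xi-\xi'|^2}.
\]
The first identity gives $|\E f'(s)|\le k/s$. The second gives $|f''|\le f''+2s^{-2}\av{|\xi-\xi'|^2}$, and $\E\av{|\xi-\xi'|^2}\le2k$. Integrating, we find
\[
\E\int_{S/2}^{3S}|f''(s)|\,\mathrm ds\lesssim k/S .
\]
Let $\mathcal H$ be the Hardy--Littlewood maximal function of $|f''|\mathbf 1_{[S/2,3S]}$. Choose $s$ uniformly from $[S,2S]$, independently of $(X,Z)$. The weak type $(1,1)$ inequality, applied for each $(X,Z)$, gives $\Pp(S^2\mathcal H(s)>t)\lesssim k/t$ for all $t>0$. Hence $\E(S^2\mathcal H(s))^{3/4}\lesssim k^{3/4}$.

Let $b^2=\||\xi-\xi'|^2\|_\psi\lesssim\beta^2+|\xi'|^2$, so that $\E b^2\lesssim k$. Define $h$ by $1/h=2+b+S\sqrt{\mathcal H(s)}$. Then $s\pm sh\in[S/2,3S]$, and
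\[
f(s+sh)+f(s-sh)-2f(s)\le2s^2h^2\mathcal H(s)\le8 .
\]
By \eqref{eq:line}, Lemma~\ref{lem:orl}(b) applies to $hg$ with $q=h^2|\xi-\xi'|^2/2$. It gives $\|g\|_\psi\lesssim1/h$. Therefore $\E\,\omega^{3/2}\lesssim k^{3/4}$, where the expectation includes $s$. Jensen's inequality finishes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:test}}
(a) Let $y\in\mathcal A_s(\lambda)$. The posterior that appears in $D_\eta$ is the posterior at $(s,y)$ reweighted by
\[
\exp\Bigl(\frac{\eta\,G\cdot\xi+\eta^2|\zeta|^2/2}{1+\eta^2}\Bigr).
\]
Take the smallest $\eta\in\mathcal E$ and $|G|\le B$. By Lemma~\ref{lem:crude}, the exponent has $\psi$-norm $O(\eta B^2)$, and the reweighted mean of $\xi$ is $\eta\Sigma G+O(\eta^2B^5)$. So $|D_\eta-|\Sigma G||\le1$, and $\Pp(|\Sigma G|\le3\lambda)\ge1/2$. On the other hand,
\[
\Pp(|\Sigma G|\le3\lambda)\le e\,\E e^{-|\Sigma G|^2/(9\lambda^2)}\le e\bigl(1+2\|\Sigma\|_F^2/(9\lambda^2)\bigr)^{-1/2}.
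\]
Hence $\|\Sigma\|_F\lesssim\lambda$. The bound at nearby points follows from Lemma~\ref{lem:crude}.

Let $y,y'\in\mathcal A_s(\lambda)$ and $r=|y-y'|\le2B^{12}$. If $r\le B^{-3}$, integrate the last bound along the segment. Otherwise choose $\eta\in\mathcal E\cap[2r,4r]$ and put $\Theta(w)=s\,m_{s_\eta}(w/\sqrt{1+\eta^2})$. The set $\{w:|\Theta(w)-sm_s(y)|\le2\lambda\eta\}$ has mass at least $2/3$ under $N(y,\eta^2I)$. The corresponding set for $y'$ has mass at least $2/3$ under $N(y',\eta^2I)$. These two laws are within $r/(2\eta)\le1/4$ in total variation, so the two sets intersect. Therefore $|sm_s(y)-sm_s(y')|\le4\lambda\eta\le16\lambda r$.

(b) Let $e(s)=\E|X-m_s(Y_s)|^2$ and $n(s)=s^2e(s)\in[0,k]$. The pair formed by $X$ and $(Y_s+\eta G)/\sqrt{1+\eta^2}$ has the law of $(X,Y_{s_\eta})$. By orthogonality of conditional expectations,
\[
\E D_\eta(s,Y_s)^2=\frac{s^2}{\eta^2}\bigl(e(s_\eta)-e(s)\bigr)=n(s_\eta)+\frac{n(s_\eta)-n(s)}{\eta^2}.
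\]
Integrate against $\mathrm ds/s$ over $[\smin,1]$. The first term contributes at most $k\log(1/\smin)$. The second telescopes and contributes at most $k\log(1+\eta^2)/(2\eta^2)\le k$. Since $|\mathcal E|\lesssim K$, the integral bound follows.

For the pointwise bound we use the identity $e'(s)=-2s^{-3}\E\|\Sigma_s(Y_s)\|_F^2$; see \cite{benton}. Since $\E\|\Sigma\|_F^2\le\E\av{|\xi|^4}\le2k^2$, it gives $\E D_\eta^2\le2k^2$.\qed

\subsection{Proof of Lemma~\ref{lem:rel}}
Call a query $(\sigma,w)$ \emph{faulty} if $\sigma|\hat m_\sigma(w)-m_\sigma(w)|>\delta_1/2$. For $w\sim p_\sigma$ this has probability at most $4B^{-80}$. Let $b(y)$ be the expected number of faulty queries made by $\Eval$ and $\Test$ at $(s,y)$. When $y\sim p_s$, each re-noised query has exactly the law $p_{s_\eta}$. Each dithered query has a law within $\nu^2\sqrt d$ of $p_s$ in total variation. Hence $\E b(Y_s)\le B^{-70}$. Set $\mathcal G_s=\{y\in\mathcal B_s:b(y)\le B^{-30}\}$. Markov's inequality and Lemma~\ref{lem:crude} give the bound on its complement.

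Let $y\in\mathcal G_s$ and $|\hat y-y|\le B\delta$. Moving the center from $y$ to $\hat y$ changes the law of each query by at most $B\delta/\nu=B^{-29}$ in total variation. We may therefore assume, at a cost $O(K^2B^{-29})$ in probability, that no query is faulty, that the dither vectors satisfy $|G|\le B$, and that the independent re-noised queries coincide with those of a test at $y$.

In $\Eval$ the first-order terms cancel, so the error is at most $\delta_1/2+C\nu^2B^5\le\delta_1$. Each $\hat D_\eta$ then differs from the corresponding $D_\eta(s,y)$ by at most
\[
\eta^{-1}\bigl(\sqrt{1+\eta^2}\,\delta_1+\delta_1+CB^4\delta\bigr)\le1 .
\]
If $y\notin\mathcal A_s(\lambda)$, then $\Pp(D_\eta\le2\lambda)<2/3$ for some $\eta$. If $M_s(y)\le\lambda/10$, then $\Pp(D_\eta\le\lambda/2)\ge0.96$ for all $\eta$. By Hoeffding's inequality, the test fails in the first case and passes in the second, except with probability $O(Ke^{-K/72})$.\qed

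\subsection{Proof of Lemma~\ref{lem:ideal}}
Let $A_n$ be the set of $y$ for which $\Upsilon_i(y)\in\mathcal A_{\sigma_i}(\lambda)$ for all $i<\min\{n,K^2+1\}$. We claim that each velocity $f$ computed before the $n$th point satisfies, as a function of $y$,
\begin{equation}\label{eq:lip}
f|_{A_n}\text{ is }C\lambda\text{-Lipschitz},\qquad\|\nabla f\|_F\le C\lambda\text{ on }A_n .
\end{equation}
Suppose this holds at $n$. By \eqref{eq:w} and \eqref{eq:small}, $\Upsilon_n$ is then $2$-Lipschitz on $A_n$ with $\|\nabla\Upsilon_n\|\le2$. On $A_{n+1}$, Lemma~\ref{lem:test}(a) gives \eqref{eq:lip} for the new velocity $s\,m_{\sigma_n}(\Upsilon_n)$, with a constant that does not depend on $n$. The claim follows by induction.

(a) The case $n=0$ is immediate. For $n\ge1$, condition on $X=x$, and let $A$ be the set of values of $Z$ for which $\Omega_n$ holds. Write $\sigma_n=s(1+h)$. By \eqref{eq:w},
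\[
\Upsilon_n=\sigma_nx+Z+T(Z),\qquad T=\sum_jw_j(h)(f_j-sx).
\]
On $A$, the norm of $T$, its Lipschitz constant and $\|\nabla T\|_F$ are all $O(\Lambda K^{-2})$. Let $\mathcal S_x=\{w:(x,\sigma_nx+w)\in\mathcal S\}$ and $W=\dv T-Z\cdot T$. Apply Lemma~\ref{lem:cov} to $T$ with $q=\phi\mathbf 1_{\mathcal S_x}$, and to $(1-K)T$ with $q=\phi$. This gives
\[
\E\bigl[\mathbf 1_A\mathbf 1_{\mathcal S_x}(Z+T)\,e^W\bigr]\lesssim\gamma(\mathcal S_x),\qquad\E\bigl[\mathbf 1_Ae^{(1-K)W}\bigr]\lesssim1 .
\]
Since $1=(e^W)^{1-1/K}(e^{(1-K)W})^{1/K}$, H\"older's inequality yields
\[
\Pp(Z\in A,\ Z+T\in\mathcal S_x)\lesssim\gamma(\mathcal S_x)^{1-1/K}\le e\bigl(\gamma(\mathcal S_x)+e^{-K}\bigr).
\]
Averaging over $x$ proves (a).

(b) We now change variables under $p_s$. Let $A$ be the set of $y\in A_{K^2+1}$ whose final velocities satisfy $|f_j-v|\le2\lambda$. The event $\Omega_{K^2+1}$ implies $y\in A$. By Markov's inequality, $\av{e^{|\xi|^2/k}}\le e^K$ except with probability $2e^{-K}$, and then $\beta^2\le2kK$.

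Put $t=K^{3/2}$ and $\bar h=tH$. By \eqref{eq:lip} and \eqref{eq:small}, Lemma~\ref{lem:cov} applies to $T=\pm\bar hv$, whose divergence is $\pm\bar h\tr\Sigma$. With $q=p_{s(1\pm\bar h)}$ and \eqref{eq:ratio}, it gives
\[
\E\bigl[\mathbf 1_A\av{e^{\pm\bar ha-\bar h^2|\xi|^2/2}}\bigr]\le2 .
\]
On $A$, both averages are thus at most $e^K$, except with probability $4e^{-K}$. Since $\bar h^2\beta^2\lesssim K^{-2}$, Lemma~\ref{lem:orl}(b) gives $\bar h\|a\|_\psi\lesssim K$. This is the second bound.

Fix $h\in[-H,0]$ and consider $u=u(h)=\sum_jw_j(h)(f_j-v)$ as a function of $y$. On $A$, the norm of $tu$, its Lipschitz constant and $\|t\nabla u\|_F$ are $O(\Lambda K^{-1/2})$. Lemma~\ref{lem:cov} with $T=\pm tu$ and $q=p_s$ gives, by \eqref{eq:ratio},
\[
\E\bigl[\mathbf 1_A\,e^{\pm t(\dv u-z\cdot u)}\av{e^{\pm t\,\xi\cdot u}}\bigr]\lesssim1 .
\]
Except with probability $O(e^{-K})$, both integrands are at most $e^K$. In their product the prefactors cancel, so $\av{e^{t\xi\cdot u}}\av{e^{-t\xi\cdot u}}\le e^{2K}$ on $A$. Lemma~\ref{lem:orl}(b) gives $\|\xi\cdot u(h)\|_\psi\lesssim K^{-1/2}$. Apply this at $K+2$ Chebyshev--Lobatto nodes and interpolate.\qed

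\subsection{Proof of Lemma~\ref{lem:complete}}
Use the coordinates $(h,u)$ of the base point $(\bar s,y_{\bar s})$. By the first identity in \eqref{eq:w}, the trial becomes the same scheme applied to $u'=F(h,u)$. It runs on an interval that contains $0$ and has length at most $2H\le2/(K\Gamma)$. By \eqref{eq:dens} and Lemma~\ref{lem:crude}, $\beta\lesssim B$ and $\Gamma\lesssim B^2$. All norms below are $\|\cdot\|_*$, and in this norm the evaluation errors are $O(B\delta_1)$.

The starting point has norm $O(H\Gamma+BK^2\delta)=O(1/K)$. Let $u^\circ$ be the exact solution through it. By Lemma~\ref{lem:local}, its derivative is holomorphic and $O(\Gamma)$ on a disc of radius at least $cKH$. Truncating the Taylor series shows that this derivative is within $C\Lambda\Gamma(C/K)^K\le\delta_1$ of its interpolant of degree $K$.

Let $\mathsf e$ be the largest distance between a current velocity and the derivative of $u^\circ$ at the same node. Initially $\mathsf e=O(\Gamma)$. The current polynomial is within $2H(\Lambda\mathsf e+\delta_1)$ of $u^\circ$, so it lies in the region of Lemma~\ref{lem:local}(b) as long as $\mathsf e=O(\Gamma)$. The next velocity therefore has error at most
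\[
C\Gamma H(\Lambda\mathsf e+\delta_1)+CB\delta_1\le\mathsf e/3+C'B\delta_1 .
\]
Thus $(\mathsf e-\frac32C'B\delta_1)_+$ never increases, and each full sweep divides it by at least $3$. After $K$ sweeps $\mathsf e\lesssim B\delta_1$. The residual is then $O(\Lambda B\delta_1)$ on the whole interval, and so are its computed values. This is less than $\delta$.\qed

\section{Proofs of auxiliary lemmas}\label{app:C}
\subsection{Proof of Lemma~\ref{lem:orl}}
Part (a) is Jensen's inequality. In (b), each factor is at least $e^{-\av q}\ge1/2$, so each is at most $2e^A$. By Cauchy--Schwarz, $\av{e^{\pm g/2}}^2\le\av{e^{\pm g-q}}\av{e^q}\le4e^A$. Now apply (a) to $g/2$.\qed

\subsection{Proof of Lemma~\ref{lem:cov}}
The map $y\mapsto y+T(y)$ is injective on $A$. The area formula therefore gives $\int_Aq(y+T)\det(I+\nabla T)\le\int q$. Since $|\tr(\nabla T)^n|\le2^{-n}$ for $n\ge2$, the series for the logarithm gives $\log\det(I+\nabla T)\ge\dv T-1/4$.\qed

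\subsection{Proof of Lemma~\ref{lem:crude}}
Markov's inequality and a volume bound give $\Pp(Y_s\notin\mathcal B_s)\le(R^2+d)B^{-24}+B^{12d}e^{-B^2}\le B^{-21}$. By Bayes' formula, $V_s=\log\av{e^{|\zeta|^2/2}}$. Also $\nabla V_s=z$ and $|z|^2\le\av{|\zeta|^2}\le2V_s$. So $\sqrt{2V_s}$ is $1$-Lipschitz, and $V_s\le2B^2$ within distance $1$ of $y$. Lemma~\ref{lem:orl}(a) bounds $\||\zeta|^2\|_\psi$. The bounds on $\beta$ and $\Gamma$ follow because $\xi=z-\zeta$. The derivatives in question are posterior cumulants of $\xi$, of order at most three for $sm_s$ and four for $\tr\Sigma_s$. They are bounded by constants times the corresponding moments of $|\xi|$.\qed

\subsection{Proof of Lemma~\ref{lem:k}}
Let $X'$ be a conditionally independent copy of $X$ given $Y_s$. Then $Z'=Y_s-sX'$ is standard Gaussian and $s(X'-X)=Z-Z'$. By Jensen's inequality, it is enough to bound the sub-Gaussian norm of $s|X'-X|$. The inequality $|Z-Z'|\le|Z|+|Z'|$ gives the bound $O(\sqrt d)$.

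Next take a cover by $\mathcal N(r)$ balls, and let $\mathcal U$ be the set of at most $\mathcal N(r)^2$ unit vectors pointing from one center to another, together with $0$. Using the vector that joins the centers for $X$ and $X'$, we obtain
\[
s|X'-X|\le\max_{e\in\mathcal U}|e\cdot Z|+\max_{e\in\mathcal U}|e\cdot Z'|+4sr .
\]
Each maximum has sub-Gaussian norm $O(\sqrt{1+\log\mathcal N(r)})$.\qed

\section{Proof of Theorem~\ref{thm:lower}}
Use the coordinates $\rho=s/\sqrt{1+s^2}\in[0,2^{-1/2}]$ and $w=y/\sqrt{1+s^2}$. In them \eqref{eq:ode} reads $\mathrm dw/\mathrm d\rho=(m-\rho w)/(1-\rho^2)$, where $m$ is the denoiser. The \emph{null instance} is $\mu=\gamma$ with its exact denoiser $m=\rho w$. Its trajectories are constant, so the noise of the input $w$ is $w$ itself.

For the \emph{planted instance}, choose an integer $n$ uniformly from $[d/20,d/10]$ and put $N=2^n$. Draw $x_1,\dots,x_N$ independently from $\gamma$, and let
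\[
\mu=(1-\alpha)\gamma+\frac\alpha N\sum_j\delta_{x_j},\qquad\alpha=d^{-11}.
\]
By Markov's inequality, its second moment is at most $2d$ with probability at least $1-\alpha$. Define
\begin{gather*}
\mathcal K_\rho(x,w)=(1-\rho^2)^{-d/2}\exp\Bigl(\frac{|w|^2}2-\frac{|w-\rho x|^2}{2(1-\rho^2)}\Bigr),\\
\mathcal L_\rho(w)=\frac1N\sum_j\mathcal K_\rho(x_j,w),\qquad\mathcal V_\rho(w)=\frac1N\sum_j\mathcal K_\rho(x_j,w)(x_j-\rho w).
\end{gather*}
The measure $\mathcal K_\rho(x,w)\gamma(\mathrm dx)$ is the null posterior $N(\rho w,(1-\rho^2)I)$. The planted law of $w$ has density $1-\alpha+\alpha\mathcal L_\rho$ with respect to $\gamma$, and
\begin{equation}\label{eq:planted}
m-\rho w=\frac{\alpha\mathcal V_\rho(w)}{1-\alpha+\alpha\mathcal L_\rho(w)} .
\end{equation}

\paragraph{Step 1: hiding the planted points.}
The masked denoiser equals $\rho w$ where $\mathcal L_\rho(w)<d^2$, and equals $m$ elsewhere. At each level, our estimate is the masked denoiser if its mean squared error is at most $\esc^2$, and the exact denoiser otherwise. Assumption~\ref{as:score} holds by construction. Put $L=\log(d/\esc)$. We claim that any fixed query receives an answer other than $\rho w$ with probability $O(\sqrt{L/d})$. We may assume that $L\le d$.

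Let $X,Z\sim\gamma$ be independent, $W=\rho X+\sqrt{1-\rho^2}Z$, and
\[
\imath=\log\mathcal K_\rho(X,W)=I_\rho+\tfrac12(|W|^2-|Z|^2),\qquad I_\rho=-\tfrac d2\log(1-\rho^2).
\]
With probability $1-O(\sqrt{L/d})$ over $n$, we have $|\log N-I_\rho|\ge C\sqrt{dL}$. Fix such an $n$. For $C$ large, chi-squared concentration shows that $\imath-\log N$ has a fixed sign and modulus at least $20L$, except with probability $e^{-20L}$.

By \eqref{eq:planted}, the squared error of the masked denoiser is at most $\int\mathbf 1\{\mathcal L_\rho<d^2\}|\mathcal V_\rho|^2\,\mathrm d\gamma$. On this set every term has $\mathcal K_\rho<d^2N$. We insert that indicator into each term of $\mathcal V_\rho$, drop the outer indicator, and split into squared mean and variance. With $\chi=\mathbf 1\{e^\imath<d^2N\}$, the expected squared error is at most
\[
\E\bigl|\E[\chi\,(X-\rho W)\mid W]\bigr|^2+\E\bigl[\chi\,N^{-1}e^\imath\,|X-\rho W|^2\bigr].
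\]
In the first term $\chi$ may be replaced by $1-\chi$, because $\E[X-\rho W\mid W]=0$. One of these two indicators vanishes outside the exceptional event. Outside that event we also have $\chi N^{-1}e^\imath\le e^{-20L}$. By Cauchy--Schwarz, the sum is $O(d^3e^{-10L})\le\esc^2/d^2$. So the masked denoiser is used at level $\rho$ with probability at least $1-d^{-2}$. Finally, $\E\mathcal L_\rho(w)=1$ gives $\Pp(\mathcal L_\rho(w)\ge d^2)\le d^{-2}$. This proves the claim.

\paragraph{Step 2: expanding the planted noise.}
Fix $N$ and an input $w$ with $0.99d\le|w|^2\le1.01d$. Put $\Psi_\rho=N^{-1}\sum_j\mathcal K_\rho(x_j,w)e^{|x_j|/d}$. Differentiation gives
\begin{equation}\label{eq:drho}
|\partial_\rho\log\mathcal K_\rho(x,w)|\lesssim d+|x|^2 .
\end{equation}
Hence $\E\sup_\rho\Psi_\rho\le\E\Psi_0+\int\E|\partial_\rho\Psi_\rho|\,\mathrm d\rho\lesssim d$. So $\sup_\rho\Psi_\rho\le d^2$ with probability $1-O(1/d)$, and we assume this.

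For $|w'-w|\le1/(8d)$ we have $\mathcal K_\rho(x,w')\le2\mathcal K_\rho(x,w)e^{|x|/(4d)}$. On this ball, therefore, $\mathcal L_\rho\lesssim d^2$, $|\mathcal V_\rho|\lesssim d^3$ and $\|\nabla\mathcal V_\rho\|\lesssim d^4$. By \eqref{eq:planted}, the trajectory from $w$ has speed $O(\alpha d^3)$ and stays in the ball. Its endpoint at $\rho=0$ is
\begin{equation}\label{eq:exp}
w-\alpha\mathcal D+O(\alpha^2d^7),\qquad\mathcal D=\int_0^{2^{-1/2}}\frac{\mathcal V_\rho(w)}{1-\rho^2}\,\mathrm d\rho .
\end{equation}

\paragraph{Step 3: bounding the displacement from below.}
Let $x^\perp$ be the component of $x$ orthogonal to $w$. Then
\[
\mathcal D^\perp=\sum_jc_jx_j^\perp,\qquad c_j=\frac1N\int_0^{2^{-1/2}}\frac{\mathcal K_\rho(x_j,w)}{1-\rho^2}\,\mathrm d\rho .
\]Under the null posterior at $w$, the variable $\log\mathcal K_\rho(x,w)$ has the law of $I_\rho+\frac12(|w|^2-r^2)$, where $r=|\sqrt{1-\rho^2}\,w-\rho G|$. Its median is continuous in $\rho$, vanishes at $\rho=0$, and exceeds $d/5$ at $\rho=0.6$. Choose $\rho_*\in(0,0.6)$ at which the median equals $\log(N/d^2)$.

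The function $r$ is $1$-Lipschitz in $G$, and its median is $O(\sqrt d)$. By the Gaussian isoperimetric inequality, $r$ lies between its median and its median plus $1/d$ with probability at least $c/d$. Consequently, with posterior probability at least $c'/d$,
\[
\frac N{ed^2}\le\mathcal K_{\rho_*}(x,w)\le\frac N{d^2}\qquad\text{and}\qquad\frac{\sqrt d}2\le|x^\perp|\le|x|\le2\sqrt d .
\]
Under $\gamma$ this event has probability at least $c'd/N$. So some $x_j$ satisfies it, except with probability $e^{-c'd}$. For that $j$, \eqref{eq:drho} gives $c_j\gtrsim d^{-3}$, and hence $c_j|x_j^\perp|\ge d^{-3}$ for large $d$.

Changing the signs of the vectors $x_j^\perp$ preserves their joint law and all the $c_j$. Condition on these vectors up to sign, and on every sign except that of a largest term of $\mathcal D^\perp$. At least one of the two remaining choices makes $|\mathcal D^\perp|$ at least as large as that term. By \eqref{eq:exp}, the planted noise is therefore at distance at least $d^{-14}/2$ from $w$, with probability at least $1/2-o(1)$.

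\paragraph{Step 4: conclusion.}
Suppose that the algorithm makes fewer than $c\sqrt{d/L}$ expected queries on the null instance. Run it on both instances with the same randomness and the same input $w\sim\gamma$. This input law is within $\alpha$ of the planted input law in total variation. The queries of the null run are independent of the planted instance. By Step 1 and a union bound, for small $c$ the two runs coincide with probability at least $0.99$.

Each run succeeds with probability at least $0.9-2\alpha$. So with probability at least $0.78$, the null noise and the planted noise are within $2d^{-15}$ of each other. For large $d$ this contradicts Step 3.\qed

\end{document}
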